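# Threshold estimation from replicated responses when the dose is observed with error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the dose at which a regression function leaves a known baseline when the true dose is unobserved. Each of $n$ groups supplies $m$ responses of bounded variance, all sharing one true dose. Near the threshold, the curve lies within a factor of two of a power function of unknown order $k>0$. We treat Berkson errors, when the distribution of the true dose is known, and classical errors, which need only have conditional mean zero and bounded conditional variance. For $m$ growing polynomially in $n$, we construct estimators that do not use $k$. Their risks match, up to constants, lower bounds that hold already for known normal errors. With the best allocation of the budget $N=mn$, the minimax rate is $N^{-1/(2k+2)}$ for Berkson errors and $(\log N/N)^{1/(2k+3)}$ for classical errors. Replication is essential: under normal errors, no polynomial rate is possible if $m=n^{o(1)}$. We also give confidence bounds that adapt to $k$.

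Keywords: *Baseline value, Berkson error, errors in variables, minimax rate, moment matching, replication.*

## 1 Introduction

Consider a dose-response study that generates

$$Y_{ij}=\mu(X_i)+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m, \tag{1}$$

where $\mu$ equals a baseline $\tau$ up to a dose $d_0$ and exceeds it afterwards. Mallik et al. (2011) estimated $d_0$ by fitting a stump to the p-values of the $n$ groups. For a cusp of order $k$, Mallik et al. (2013) showed that this estimator converges at rate $N^{-1/(2k+1)}$ when $N=mn$ and $m\asymp n^{2k}$. They also noted that the same rate is available with one response per dose. Their results thus give no advantage in rate to replication.

We show that replication becomes decisive when $X_i$ is unobserved and only a proxy $W_i$ is recorded. A batch prepared at nominal concentration $W_i$ may have true concentration $X_i=W_i+U_i$; this is a Berkson error. The exposure of a site may be recorded as $W_i=X_i+U_i$; this is a classical error. In both examples, all responses in a group share the same true dose.

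Measurement error masks features of a regression curve (Carroll et al., 2006). Thresholds under such errors have been studied in parametric segmented models by Küchenhoff and Carroll (1997) and Gössl and Küchenhoff (2001), among others. Nonparametric methods rely on deconvolution, which gives logarithmic rates for normal errors (Fan and Truong, 1993; Delaigle et al., 2006). The polynomial change-point rates of Goldenshluger et al. (2006) require a known convolution kernel whose Fourier transform decays polynomially. A bounded number of repeated measurements of the *covariate* can substitute for knowledge of the error law, but leaves the deconvolution problem in place (Delaigle et al., 2008). Schennach (2013) and Schennach and Hu (2013) give identification results with unknown error laws.

Replicated *responses* allow us to avoid deconvolving the dose. They indicate which groups are at the baseline and which are just above it. In the Berkson model, we invert the proportion of groups of the first kind. In the classical model, we average the recorded doses of groups of the second kind. The resulting rates are as follows.

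| Dose information | Allocation | Rate |
|---|---|---|
| Exact (Mallik et al., 2013) | $m\asymp n^{2k}$ | $N^{-1/(2k+1)}$ |
| Berkson error, distribution of $X$ known | $m\asymp n^{k}$ | $N^{-1/(2k+2)}$ |
| Classical error, unknown centered law | $m\asymp n^{2k/3}\log n$ | $(\log N/N)^{1/(2k+3)}$ |
| Either model, normal errors | $m=n^{o(1)}$ | no polynomial rate |

The last three rows are proved under the assumptions of Section 2.1, which include a known baseline and two-sided power bounds at the threshold. More generally, we find the minimax rate, with its logarithmic factors, for every polynomial relation between $m$ and $n$. The classical-error estimator needs no validation sample and no repeated dose measurement.

Several tools come from earlier work. Polynomial approximation and its dual, moment matching, were developed for nonsmooth functionals by Lepski et al. (1999) and Cai and Low (2011). The closest technical precedent is Carpentier et al. (2021), who obtained a gain of order $\log^{3/2}n$ in estimating the smallest mean of a Gaussian vector. The same endpoint effect appears here. Distributions of group means are estimated from replicates by Gordy and Juneja (2010), Vinayak et al. (2019) and, under moment conditions, in arXiv:2612.50815. These problems involve no mismeasured covariate. Regressing the dose on the response is the inverse method of calibration (Osborne, 1991).

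Section 2 gives the assumptions and the estimators. Section 3 contains the rates and lower bounds, and Section 4 treats confidence intervals (CIs). Proofs are in the Appendix.

## 2 Problem formulation

The vectors $(X_i,W_i,Y_{i1},\dots,Y_{im})$ are i.i.d., and all coordinates except $X_i$ are observed. We take $\tau=0$. We assume known bounds on $\mu$ and on the response variance, and scale the responses so that both are at most one.

### 2.1 Basic Assumptions

Fix $k>0$, $a>0$ and $\zeta\in(0,1/8]$ with $2a\zeta^k\le1$. Fix also $0<\underline f<1<\bar f$ and $s>0$.

1. The function $\mu:\mathbb R\to[0,1]$ is measurable and vanishes on $(-\infty,d_0]$, where $d_0\in[1/4,3/4]$. Moreover,
$$at^k\le\mu(d_0+t)\le2at^k\quad(0<t\le\zeta),\qquad \mu(d_0+t)\ge a\zeta^k\quad(t>\zeta).$$
2. Given $(X_i,W_i)$, the $Y_{ij}$ are i.i.d. Their law depends only on $X_i$, with mean $\mu(X_i)$ and variance at most one.
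3. The true dose has a density $f\le\bar f$, with $f\ge\underline f$ on $[1/8,7/8]$.

The curve need not be smooth or monotone. The responses may be discrete or heteroscedastic. A cusp of order $k$ in the sense of Mallik et al. (2013) satisfies the local bounds in Assumption 1 for suitable $a$ and $\zeta$.

We consider two models for the dose error.

**Model B.** $X=W+U$, with $U$ independent of $W$. The distribution function $F$ of $X$ is known on $[1/4,3/4]$.

**Model C.** $X\in[0,1]$ and $W=X+U$, with $E(U\mid X)=0$ and $E(U^2\mid X)\le s^2$. Both $f$ and the conditional law of $U$ are unknown.

**Remark 1.** *In Model B, $F$ is known if the design and the law of $U$ are known. It is also known if $W$ is uniform on $[0,1]$ and $U$ has any unknown centered law on $[-1/8,1/8]$. In that case $F(x)=E(x-U)=x$ on $[1/8,7/8]$. This use of a uniform regressor is familiar from binary choice models (Lewbel, 1997).*

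In the *normal submodels*, $Y_{ij}\mid X_i\sim N(\mu(X_i),1)$ and $U\sim N(0,s^2)$, with both variances known. In Model B we then take $W$ uniform on $[0,1]$, and $\underline f$ small enough for Assumption 3 to hold. In Model C we take $U$ independent of $X$.

### 2.2 The estimators

We replace the p-value of a group by an unbiased estimate of a polynomial in its mean. For a polynomial $R(u)=\sum_jc_ju^j$ of degree at most $q$, let

$$\widehat R(y_1,\dots,y_q)=\sum_jc_j\bar e_j(y),\qquad \bar e_j(y)=\binom qj^{-1}\sum_{i_1<\dots<i_j}y_{i_1}\cdots y_{i_j},$$

with $\bar e_0=1$. For an integer $D\ge1$, put $D_l=\lceil2^{-l}D\rceil$ and define

$$P_D(\sin^2\vartheta)=\prod_{l\ge1}\left(\frac{\sin D_l\vartheta}{D_l\sin\vartheta}\right)^2,\qquad Q_D(u)=\frac{D^2u}{4}P_D(u). \tag{2}$$

Only finitely many factors differ from one, and both functions are polynomials of degree at most $D$. On $[0,1]$, $P_D$ approximates the indicator of $\{0\}$. The polynomial $Q_D$ vanishes at zero and is concentrated where $u\asymp D^{-2}$.

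**Berkson errors.** Fix $\alpha\in(0,1]$. For $L=1,\dots,m$, let $D(L)=\lfloor(mL^3)^{1/4}\rfloor$ and

$$\hat\pi_L=\frac1n\sum_{i=1}^n\widehat P_{D(L)}(Y_{i1},\dots,Y_{im}),\qquad \hat\pi=\min_{1\le L\le m}\left\{\hat\pi_L+\frac{e^{8L}}{\sqrt{\alpha n}}\right\}.$$

Project $\hat\pi$ onto $[F(1/4),F(3/4)]$ and apply $F^{-1}$. Call the result $\hat d_B$.

**Classical errors.** Let $q=\lfloor m/2\rfloor$, and let $\mathcal D$ be the set of powers of two in $[1,q]$. For $D\in\mathcal D$, put

$$S_D=\left\lfloor\frac{q}{2^{12}D^4}\right\rfloor,\qquad V_D=e^{7(D^4/q)^{1/3}},\qquad \theta_D=n^{-1/3}+n^{-1/4}V_D\,2^{-S_D/4}.$$

From $Y_{i,q+1},\dots,Y_{i,2q}$, form $S_D$ disjoint blocks of size $2^{12}D^4$. Let $G_{iD}$ indicate that at least $S_D/2$ of the block means lie in $[D^{-2}/16,D^{-2}]$. This is a median-of-means screen, and $G_{iD}=1$ when $S_D=0$. Set

$$Z_{iD}=\widehat Q_D(Y_{i1},\dots,Y_{iq})\,G_{iD},\qquad \hat A_D=\frac1n\sum_{i=1}^nZ_{iD}.$$

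Let $\hat D$ be the largest $D\in\mathcal D$ with $\hat A_D\ge\theta_D$, and define

$$\hat d_C=\frac{\sum_iW_iZ_{i\hat D}}{\sum_iZ_{i\hat D}},$$

projected onto $[0,1]$. If no $D$ qualifies, put $\hat d_C=1/2$.

Neither estimator uses $k$, $a$, $\zeta$ or the density bounds, and $\hat d_C$ does not use $s$. The numerical constants were chosen to shorten the proofs and have not been tuned for finite samples.

## 3 Main Results

Our first two theorems assume that, for an arbitrary fixed $K\ge1$,

$$n^{1/K}\le m\le n^K. \tag{3}$$

This covers every allocation $m\asymp n^\beta$ with $\beta>0$. Unless stated otherwise, results hold for all sufficiently large $n$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the fixed quantities $k,a,\zeta,\underline f,\bar f,s,K,\alpha$.

### 3.1 Rate of convergence

Let $\rho_B=nm^{-1/k}$ and $\rho_C=nm^{-2/k}$, and define

$$r_B=n^{-1/2}+\left\{\frac1{m\log^3(e+\rho_B)}\right\}^{1/(2k)},\qquad r_C=n^{-1/3}+\left\{\frac{\log(e+1/\rho_C)}{m\log^3(e+\rho_C)}\right\}^{1/(2k)}.$$

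**Theorem 1.** *Suppose (3) holds. Uniformly over distributions satisfying Assumptions 1–3,*

$$E|\hat d_B-d_0|\lesssim r_B\quad\text{in Model B},\qquad E|\hat d_C-d_0|\lesssim r_C\quad\text{in Model C}.$$

Let $\mathcal R_B(m,n)$ and $\mathcal R_C(m,n)$ denote $\inf_{\hat d}\sup E|\hat d-d_0|$ in the two normal submodels. The supremum is over distributions satisfying Assumptions 1–3, and $\hat d$ may use all the fixed constants, including $k$.

**Theorem 2.** *Under (3), $\mathcal R_B(m,n)\gtrsim r_B$ and $\mathcal R_C(m,n)\gtrsim r_C$.*

Thus $r_B$ and $r_C$ are the minimax rates. Not knowing $k$ or the response law costs only a constant factor. In Model C, the same is true of the dose-error law. For $m\asymp n^\beta$, we have

$$r_B\asymp\begin{cases}(m\log^3n)^{-1/(2k)},&\beta<k,\\ n^{-1/2},&\beta\ge k,\end{cases}\qquad r_C\asymp\begin{cases}(m\log^3n)^{-1/(2k)},&\beta<k/2,\\ m^{-1/(2k)},&\beta=k/2,\\ (m/\log n)^{-1/(2k)},&k/2<\beta\le2k/3,\\ n^{-1/3},&\beta>2k/3.\end{cases}$$

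**Remark 2.** *The transitions in Model C can be understood as follows. About $nh$ groups have true dose in $(d_0,d_0+h]$. Averaging their recorded doses gives bias $h$ and standard error $(nh)^{-1/2}$, which balance at $h=n^{-1/3}$. Baseline groups that are not screened out add an error of order $1/(h\sqrt n)$. If $nh^4\ll1$, they must be removed, which costs a logarithm. If $nh^4\gg1$, the spare precision can be used to resolve means below $m^{-1/2}$.*

### 3.2 Allocation of the budget

Let $\mathcal R_B^\uparrow$ and $\mathcal R_C^\uparrow$ be the minimax risks in the normal submodels when $\mu$ is also required to be continuous and nondecreasing. The next result does not assume (3).

**Theorem 3.** *(i) As $N\to\infty$,*

$$\min_{mn\le N}\mathcal R_B(m,n)\asymp N^{-1/(2k+2)},\qquad \min_{mn\le N}\mathcal R_C(m,n)\asymp\left(\frac{\log N}N\right)^{1/(2k+3)}.$$

*The same holds for $\mathcal R_B^\uparrow$ and $\mathcal R_C^\uparrow$. Under Assumptions 1–3, $\hat d_B$ and $\hat d_C$ attain these rates throughout Models B and C when $mn\asymp N$ and, respectively, $m\asymp n^k$ and $m\asymp n^{2k/3}\log n$.*

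*(ii) For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all large $n$ and all $m\ge1$,*

$$\mathcal R_B^\uparrow\ge c_\varepsilon\big(n^{-1/2}+m^{-1/(2k)}n^{-\varepsilon}\big),\qquad \mathcal R_C^\uparrow\ge c_\varepsilon\big(n^{-1/3}+m^{-1/(2k)}n^{-\varepsilon}\big).$$

*In particular, no estimator attains a polynomial rate in $N$ uniformly over either class when $m=n^{o(1)}$.*

**Remark 3.** *The estimators adapt to $k$, but the best allocation depends on it. Some of the least favorable curves in Theorem 2 are not monotone. For monotone curves we prove the exact rate at the best allocation, and the exact powers of $m$ and $n$ at all allocations satisfying (3). We do not claim that the $\log^3$ factors are sharp for that subclass.*

## 4 Construction of CIs

### 4.1 Adaptive upper confidence bounds

Mallik et al. (2013) gave an asymptotic upper confidence bound that does not use $k$. Under Berkson errors, $\hat d_B$ is itself such a bound, and it is valid in finite samples.

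**Proposition 1.** *Consider Model B under Assumptions 2 and 3. Let $d_0\in[1/4,3/4]$, and let $\mu:\mathbb R\to[0,1]$ be any measurable function vanishing on $(-\infty,d_0]$. Then $P(d_0\le\hat d_B)\ge1-\alpha$ for all $m$ and $n$.*

When Assumption 1 and (3) also hold, the expected excess of this bound over $d_0$ is $O(r_B)$, by Theorem 1.

### 4.2 Two-sided intervals

Suppose that $k$ lies in a known interval $[k_1,k_2]\subset(0,\infty)$ and that the other constants are known. Let $D$ be the largest power of two not exceeding $n^{\min\{k_1/8,\,1/(5K)\}}$. Define $1/\hat k$ by projecting $-\log\hat A_D/(2\log D)$ onto $[1/k_2,1/k_1]$, with $\hat k=k_1$ if $\hat A_D\le0$. Write $r(k)$ for the rate of the relevant model and $\hat d$ for its estimator, using $\alpha=1$ in the definition of $\hat d_B$.

**Proposition 2.** *Suppose Assumptions 1–3 and (3) hold, in either model. There is a constant $C$, not depending on $k\in[k_1,k_2]$, such that for each $\alpha\in(0,1)$ the interval $\hat d\pm Cr(\hat k)/\alpha$ has coverage at least $1-\alpha-O(n^{-1/2})$. Its length is $O(r(k)/\alpha)$ with probability $1-O(n^{-1/2})$. Both statements are uniform in the distribution and in $k$.*

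### 4.3 The case of an unknown $\tau$

Suppose each response can be paired with an independent unexposed control $Y_{ij}^0$, the controls being i.i.d. with mean $\tau$ and variance at most one. Then $(Y_{ij}-Y_{ij}^0)/\sqrt2$ satisfies our assumptions with baseline zero and $a$ replaced by $a/\sqrt2$. All upper bounds therefore persist at twice the budget. We do not treat an unknown baseline without controls.

## A Appendix

We use the Markov brothers' inequality (Borwein and Erdélyi, 1995). If $R$ has degree at most $D$ and $|R|\le1$ on $[0,1]$, then

$$\max_{[0,1]}|R^{(l)}|\le\frac{(2D^2)^l}{1\cdot3\cdots(2l-1)}\le\frac{(2D^2)^l}{l!}. \tag{4}$$

**Lemma 1.** *The polynomials $P_D$ and $Q_D$ have degree at most $D$ and map $[0,1]$ into $[0,1]$. Also $P_D(0)=1$, and for $0<u\le1$ and every integer $p\ge1$,*

$$1-D^2u\le P_D(u)\le2^{p(p+1)}(D^2u)^{-p}.$$

*Proof.* The $l$-th factor in (2) is a polynomial in $u=\sin^2\vartheta$ of degree $D_l-1<2^{-l}D$. Hence $\deg P_D<D$. This factor equals one at zero and lies between $0$ and $\min\{1,4^l/(D^2u)\}$. Multiplying the first $p$ bounds gives the upper inequality, and $p=1$ gives $Q_D\le1$. For the lower inequality, apply (4) with $l=1$ to $2P_D-1$. □

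Write $h_D=D^{-2/k}$. By Lemma 1, both polynomials are at most $C_p(1+D^2u)^{-p}$ for every $p$. Taking $p>2/k$ and using Assumptions 1 and 3, we obtain

$$E\big[(X-d_0)^l\,(P_D+Q_D)(\mu(X))\,1(X>d_0)\big]\lesssim h_D^{l+1}. \tag{5}$$

This holds for $l=0$ in both models, and for $l=1$ in Model C.

**Lemma 2.** *Let $\deg R\le D\le q$ and $|R|\le1$ on $[0,1]$. If $y_1,\dots,y_q$ are i.i.d. with mean $u\in[0,1]$ and variance at most one, then*

$$E\widehat R=R(u),\qquad E\widehat R^2\le\exp\{7(D^4/q)^{1/3}\}.$$

*Proof.* Put $\epsilon_i=y_i-u$. Expanding the products gives $\bar e_j(y)=\sum_l\binom jlu^{j-l}\bar e_l(\epsilon)$, so

$$\widehat R=\sum_l\frac{R^{(l)}(u)}{l!}\,\bar e_l(\epsilon).$$

The variables $\bar e_l(\epsilon)$ are orthogonal, and they are centered for $l\ge1$. Moreover, $E\bar e_l(\epsilon)^2\le\binom ql^{-1}\le(l/q)^l\le e^ll!/q^l$. With $x=4eD^4/q$, inequality (4) gives

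$$E\widehat R^2\le\sum_{l\ge0}\frac{x^l}{(l!)^3}\le\Big(\sum_{l\ge0}\frac{x^{l/3}}{l!}\Big)^3=e^{3x^{1/3}}.$$

Finally, $3(4e)^{1/3}<7$. □

### A.1 Proof of Theorem 1 for Model B, and of Proposition 1

Let $\pi_0=F(d_0)$ and $p_L=e^{8L}/\sqrt{\alpha n}$. Since $D(L)\le m$, Lemmas 1 and 2 give $E\hat\pi_L\ge\pi_0$ and $\operatorname{Var}\hat\pi_L\le e^{7L}/n$. Neither fact uses the power bounds on $\mu$. By Chebyshev's inequality,

$$P(\hat\pi<\pi_0)\le\alpha\sum_{L\ge1}e^{-9L}\le\alpha.$$

This proves Proposition 1. Since $(x-p)_+\le x^2/p$ for $p>0$, we also have

$$E(\pi_0-\hat\pi)_+\le\sum_L\operatorname{Var}(\hat\pi_L)/p_L\le n^{-1/2}.$$

In the other direction, (5) gives, for each $L\le m$,

$$E(\hat\pi-\pi_0)_+\lesssim(mL^3)^{-1/(2k)}+e^{8L}n^{-1/2}.$$

Take $L=\lceil\log(e+\rho_B)/32\rceil$, which is at most $m$ by (3). The first term is then $O(r_B)$. The second is $O(n^{-1/2})$ if $\rho_B\le1$. Otherwise it is $O(m^{-1/(2k)}\rho_B^{-1/4})=O(r_B)$. The result follows from $|\hat d_B-d_0|\le|\hat\pi-\pi_0|/\underline f$. □

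### A.2 Proof of Theorem 1 for Model C

Define

$$A_D=E\hat A_D,\qquad \xi_D=\frac1n\sum_i(W_i-d_0)Z_{iD},\qquad \Sigma_D=\frac{h_D+V_D2^{-S_D}}n.$$

**Lemma 3.** *Let $D\in\mathcal D$ satisfy $2D^{-2}<a\zeta^k$. In both models, $A_D\asymp h_D$ and $\operatorname{Var}\hat A_D\lesssim\Sigma_D$. In Model C, also $0\le E\xi_D\lesssim h_D^2$ and $\operatorname{Var}\xi_D\lesssim\Sigma_D$.*

*Proof.* Write $u=D^{-2}$, $S=S_D$ and $\gamma(x)=P(G_{1D}=1\mid X_1=x)$. By Chebyshev's inequality, a block mean differs from $\mu(x)$ by $u/16$ or more with probability at most $1/16$. At least half the blocks do so with probability at most $2^S16^{-S/2}=2^{-S}$. Hence

$$\gamma(x)\le2^{-S}\ \text{ if }\mu(x)=0\text{ or }\mu(x)\ge2u,\qquad \gamma(x)\ge\tfrac12\ \text{ if }\mu(x)\in[u/8,u/2].$$

Both statements are trivial when $S=0$.

The two halves of a group are conditionally independent, so

$$E(Z_{1D}\mid X_1,W_1)=Q_D(\mu(X_1))\gamma(X_1),\qquad E(Z_{1D}^2\mid X_1,W_1)\le V_D\gamma(X_1).$$

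As $Q_D(0)=0$, (5) gives $A_D\lesssim h_D$. In Model C, $E(W\mid X)=X$, so (5) also gives the bounds on $E\xi_D$.

If $(u/8a)^{1/k}\le x-d_0\le(u/4a)^{1/k}$, then $\mu(x)\in[u/8,u/2]$, and $Q_D(\mu(x))\ge1/64$ by Lemma 1. Thus $A_D\gtrsim h_D$.

Finally, $E\gamma(X)\lesssim h_D+2^{-S}$. If $S\ge1$, then $V_D\le e^{7/16}<2$. If $S=0$, then $EZ_{1D}^2\le V_D$. In either case $EZ_{1D}^2\lesssim n\Sigma_D$. The variance bounds follow, using $E\{(W-d_0)^2\mid X\}\le1+s^2$ for $\xi_D$. □

We first find one good degree. Write $\rho=\rho_C$. For a large constant $M$, choose a power of two $\bar D$ with $Mr_C\le h_{\bar D}<4^{1/k}Mr_C$. Then $\bar D\to\infty$ and

$$\frac{\bar D^4}m\le M^{-2k}\frac{\log^3(e+\rho)}{\log(e+1/\rho)}.$$

In particular, $\bar D\in\mathcal D$ for large $n$. Note that $n^{-1/4}=m^{-1/(2k)}\rho^{-1/4}$. For large $M$ there are two cases.

- If $\rho\le1$, then $S_{\bar D}\ge1+\log_2(1/\rho)$. Hence $\theta_{\bar D}\le n^{-1/3}+2m^{-1/(2k)}$.
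- If $\rho>1$, then $V_{\bar D}\le(e+\rho)^{1/8}$. Hence $\theta_{\bar D}\le n^{-1/3}+2m^{-1/(2k)}\rho^{-1/8}$.

In both cases $\theta_{\bar D}\le Cr_C$ with $C$ independent of $M$. By Lemma 3, we can fix $M$ so that $A_{\bar D}\ge2\theta_{\bar D}$.

Let $D_*\ge\bar D$ be the largest $D\in\mathcal D$ with $A_D\ge2\theta_D$, and put $h_*=h_{D_*}\lesssim r_C$. The definition of $\theta_D$ gives

$$n^{-1}\le\theta_D^3,\qquad V_D2^{-S_D}/n\le\theta_D^2\min(\theta_D^2,n^{-1/2}). \tag{6}$$

Since $\theta_{D_*}\lesssim h_*$, it follows that $\Sigma_{D_*}\lesssim h_*^4$. The event $\mathcal E=\{\hat A_{D_*}\ge A_{D_*}/2\}$ therefore has probability $1-O(h_*^2)$. On $\mathcal E$ we have $\hat D\ge D_*$. The event $\mathcal E\cap\{\hat D=D_*\}$ contributes at most $2E|\xi_{D_*}|/A_{D_*}\lesssim h_*$ to the risk.

Now let $D>D_*$. Then $h_D\lesssim\theta_D$. By (6) and $\theta_D\ge n^{-1/3}$,

$$\Sigma_D\lesssim\theta_D^2\min(\theta_D^2,n^{-1/2}).$$

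By the Cauchy–Schwarz inequality, the event $\{\hat D=D\}$ contributes at most

$$\frac{E[|\xi_D|1(\hat A_D\ge\theta_D)]}{\theta_D}\lesssim\frac{h_D^2}{\theta_D}+\frac{\Sigma_D^{1/2}}{\theta_D}P(\hat A_D\ge\theta_D)^{1/2}.$$

The first term is $O(h_D)$. If $\theta_D\le2A_D$, the second is $O(\theta_D)=O(h_D)$. Otherwise, Chebyshev's inequality bounds it by $O(\Sigma_D/\theta_D^2)=O(n^{-1/2})$.

The $h_D$ decrease geometrically, $|\mathcal D|\lesssim\log n$, and the loss is at most one. Hence

$$E|\hat d_C-d_0|\lesssim h_*+n^{-1/2}\log n\lesssim r_C.\qquad\square$$

### A.3 Proof of Theorem 2

We use the two-point bound (Tsybakov, 2009, Chapter 2). Suppose two distributions of one group have thresholds $d$ and $d'$ and Kullback–Leibler divergence $\mathrm{KL}$. Then every estimator has risk at least $\frac14|d-d'|e^{-n\mathrm{KL}}$ under one of them. Since $\mathrm{KL}\le\chi^2$, it suffices to find well-separated pairs with $n\mathrm{KL}\lesssim1$ or $n\chi^2\lesssim1$.

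In the normal submodels, $(W,\sqrt m\,\bar Y)$ is sufficient. Let $\phi$ and $\phi_s$ be the $N(0,1)$ and $N(0,s^2)$ densities. In Model C the sufficient statistic has density

$$\int\phi_s(w-x)\,\phi(y-\sqrt m\,\mu(x))\,f(x)\,dx.$$

In Model B the same formula holds for $w\in[0,1]$, with $f$ replaced by the constant one.

The first member of each pair will have threshold $1/2$ and, in Model C, a uniform true dose. Its density is therefore at least $b(w)\phi(y)$, where $b(w)=\int_0^{1/2}\phi_s(w-x)\,dx$. Let $\|\cdot\|$ be the norm of $L^2(\mathbb R,dw/b(w))$, and put $g(x)=\phi_s(\cdot-x)$. Comparing Gaussian tails shows that $\sup_{x\in[0,1]}\|g^{(i)}(x)\|<\infty$ for every $i$.

Expand $\phi(y-z)/\phi(y)=\sum_jz^j\mathrm{He}_j(y)/j!$ in Hermite polynomials. For pairs $(\mu_0,f_0)$ and $(\mu_1,f_1)$ that agree outside $[0,1]$, orthogonality gives

$$\chi^2\le\sum_{j\ge0}\frac{m^j}{j!}\|\Delta_j\|^2,\qquad \Delta_j=\int_0^1g(x)\{\mu_1(x)^jf_1(x)-\mu_0(x)^jf_0(x)\}\,dx, \tag{7}$$

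with $0^0=1$. We use three perturbations of

$$\mu_*(x)=\tfrac32a\min\{(x-\tfrac12)_+,\zeta\}^k.$$

Throughout, $0<H\le\zeta$ and $\omega=4a^2mH^{2k}$.

**Shifts (Model B).** Compare $\mu_*$ with $\mu_*(\cdot-H)$. Given $W=w$, this amounts to replacing the dose law $N(w,s^2)$ by $N(w-H,s^2)$. By data processing,

$$\mathrm{KL}\le H^2/(2s^2). \tag{8}$$

**Changes of curve (both models).** Call measurable functions $y_0,y_1$ on $[0,1]$ an *$(I,L)$-pair with gap $\eta\in(0,1)$* if $(1-\eta)^k\ge3/4$ and

$$t^k\le y_0(t)\le2t^k,\qquad (t-\eta)_+^k\le y_1(t)\le2(t-\eta)_+^k,$$

$$\int_0^1t^i(y_1^j-y_0^j)\,dt=0\qquad(0\le i<I,\ 1\le j\le L).$$

For $\ell=0,1$, let $\mu_\ell(\frac12+Ht)=aH^ky_\ell(t)$ when $t\in[0,1]$, and let $\mu_\ell=\mu_*$ elsewhere. Leave the dose law unchanged. Both curves satisfy Assumption 1, and their thresholds differ by $H\eta$.

Here $\Delta_0=0$ and $\|\Delta_j\|\lesssim H(2aH^k)^j$. For $j\le L$, subtracting the Taylor polynomial of $g$ of degree $I-1$ at $1/2$ gains a factor $H^I$. Thus, with a constant depending on $I$ but not on $L$,

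$$\chi^2\lesssim H^2\sum_{j>L}\frac{\omega^j}{j!}+H^{2I+2}(e^\omega-1). \tag{9}$$

**Deformations of the dose axis (Model C).** Let $v$ be Lipschitz and supported on $[-1,1]$, with $|v'|\le\varepsilon_0$. Put $T(x)=x+Hv((x-\frac12)/H)$. With $X$ uniform, compare true dose $X$ and curve $\mu_*$ with true dose $T(X)$ and curve $\mu_*\circ T^{-1}$.

The map $T$ changes distances by factors in $[1-\varepsilon_0,1+\varepsilon_0]$. So both members satisfy Assumptions 1 and 3 for a small constant $\varepsilon_0$, which we now fix. Both curves are continuous and nondecreasing, and the thresholds differ by $Hv(0)$.

Given $X=x$, only the mean of $W$ changes. Hence $\mathrm{KL}\le E\{T(X)-X\}^2/(2s^2)$. Also,

$$\Delta_j=\int_0^1\{g(T(x))-g(x)\}\mu_*(x)^j\,dx,$$

so $\|\Delta_j\|\lesssim H^2(2aH^k)^j$. Therefore

$$\mathrm{KL}\lesssim\min(H^3,H^4e^\omega). \tag{10}$$

Suppose in addition that

$$\int_{-1}^1v(t)\,dt=0,\qquad\int_0^1v(t)t^{kj}\,dt=0\quad(1\le j\le L). \tag{11}$$

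For $|x-\frac12|\le H$, we have $g(T(x))-g(x)=\{T(x)-x\}g'(\frac12)+O(H^2)$ in norm. By (11), the leading term contributes nothing to $\Delta_j$ for $j\le L$. Hence

$$\chi^2\lesssim H^4\sum_{j>L}\frac{\omega^j}{j!}+H^6e^\omega. \tag{12}$$

The next lemma supplies the perturbations. It is proved in Section A.4.

**Lemma 4.** *Fix an integer $I\ge1$. There is $c>0$ such that the following hold for every $L\ge1$.*

*(a) There is an $(I,L)$-pair with gap at least $cL^{-2/k}$.*

*(b) There is a function $v$ as above that satisfies (11) and $v(0)\ge cL^{-2/k}$.*

*(c) There is an $(I,I)$-pair of continuous nondecreasing functions with $y_0(1)=y_1(1)=3/2$.*

We now prove Theorem 2. Every $H$ chosen below tends to zero by (3). When we choose $H$ so that $\omega=L/e^3$, we use

$$H\asymp(L/m)^{1/(2k)},\qquad HL^{-2/k}\asymp(mL^3)^{-1/(2k)},\qquad \sum_{j>L}\frac{\omega^j}{j!}\le e^{-2L},\qquad e^\omega\le e^{L/2}.$$

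*Model B.* A shift by $n^{-1/2}$ gives the first term of $r_B$. For the second, take $L=\lceil\log(e+\rho_B)\rceil$ and $\omega=L/e^3$. Lemma 4(a) and (9) give

$$n\chi^2\lesssim\rho_BL^{1/k}e^{-2L}+nH^{2I}e^{L/2}.$$

The first term is bounded. Since $e^L\lesssim n$ and $H$ is at most a fixed negative power of $n$, the second is bounded for a large constant $I$. We obtain the lower bound

$$c\,\{m\log^3(e+\rho_B)\}^{-1/(2k)}, \tag{13}$$

which is valid in both models.

*Model C.* Take $v(t)=\varepsilon_0(1-|t|)_+$ and $H=n^{-1/3}$ in (10). This gives the first term of $r_C$. For the second, write $\rho=\rho_C$ and consider three cases.

- If $\rho\le1$, keep this $v$ and choose $\omega=\frac12\log(e+1/\rho)$. Then $nH^4e^\omega\asymp\rho\,\omega^{2/k}(e+1/\rho)^{1/2}\lesssim1$. The separation is of order $(\omega/m)^{1/(2k)}$, as required.
- If $1<\rho\le m^{1/(2k)}$, take $L=\lceil\log(e+\rho)\rceil$ and $\omega=L/e^3$. Lemma 4(b) gives separation $\gtrsim(mL^3)^{-1/(2k)}$. By (12),
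$$n\chi^2\lesssim\rho L^{2/k}e^{-2L}+\rho m^{-1/k}L^{3/k}e^{L/2}\lesssim1+\rho^2m^{-1/k}\lesssim1.$$
- If $\rho>m^{1/(2k)}$, then $\rho_B=\rho m^{1/k}\le\rho^3$, and (13) suffices. □

### A.4 Proof of Lemma 4

Put $\kappa=(8L)^{-2}$. We first show that every polynomial $R$ of degree at most $L$ with $R(0)=0$ satisfies

$$|R(y)|\le64\,\frac y\kappa\int_\kappa^1|R(z)|\frac{dz}z,\qquad0\le y\le\kappa. \tag{14}$$

Let $\tilde R=RP_L$ and $M=\max_{[0,1]}|\tilde R|$. By (4), $|\tilde R'|\le8L^2M$. Hence $|\tilde R|\ge M/2$ on a subinterval of $[0,1]$ of length $4\kappa$. Lemma 1 gives $P_L(z)\le256\kappa/z$, so

$$\kappa M\le\int_\kappa^1|\tilde R|\le256\,\kappa\int_\kappa^1|R(z)|\frac{dz}z.$$

For $y\le\kappa$ we have $P_L(y)\ge1/2$. Since $\tilde R(0)=0$, it follows that $|R(y)|\le16L^2My=My/(4\kappa)$. This proves (14).

In (a) and (b), let $t_*=\kappa^{1/k}\asymp L^{-2/k}$ and $t_0=\delta t_*$. In each part, $\delta\in(0,1)$ is a constant independent of $L$.

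**(a)** Let $\lambda=(3/2)^{1/2}$, require $\lambda\delta^k\le1$, and put $\eta=\{1-(3/4)^{1/k}\}t_0$. On $[0,t_0]$, set $y_0=t^k$ and $y_1=(t-\eta)_+^k$. For $t>t_0$, every value in $J(t)=[t^k,\lambda^2t^k]$ meets the bounds required of both $y_0$ and $y_1$. We choose these values so as to cancel the moment differences arising on $[0,t_0]$.

We use the following result of Aumann (1965). For a continuous map from a compact interval to the nonempty compact subsets of $\mathbb R^p$, the integrals of its measurable selections form a compact convex set. The support function of that set is the integral of the pointwise support functions.

Accordingly, the attainable vectors $\big(\int_{t_0}^1t^i(y_1^j-y_0^j)\,dt\big)_{i,j}$ form a compact convex set. Identify a direction with a polynomial $\Pi(t,y)=\sum_{i<I}t^i\Pi_i(y)$, where $\deg\Pi_i\le L$ and $\Pi_i(0)=0$. The support function in that direction is

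$$\Omega=\int_{t_0}^1\Big\{\max_{y\in J(t)}\Pi(t,y)-\min_{y\in J(t)}\Pi(t,y)\Big\}\,dt.$$

By the separation theorem, it suffices to prove that, for every such $\Pi$,

$$\int_0^{t_0}|\Pi(t,y_1(t))-\Pi(t,y_0(t))|\,dt\le\Omega. \tag{15}$$

Put $R_i(y)=\Pi_i(\lambda y)-\Pi_i(y)$ and $M_i=\int_\kappa^1|R_i(y)|\,dy/y$. If $t^k\le y\le\lambda t^k$, then both $y$ and $\lambda y$ belong to $J(t)$. Average over these $y$ with respect to $dy/y$ and apply Fubini's theorem. Since $\lambda t_0^k\le\kappa$,

$$\Omega\log\lambda\ge\int_\kappa^1\int_{(y/\lambda)^{1/k}}^{y^{1/k}}\Big|\sum_{i<I}t^iR_i(y)\Big|\,dt\,\frac{dy}y\gtrsim\sum_{i<I}\int_\kappa^1y^{(i+1)/k}|R_i(y)|\frac{dy}y\ge\sum_{i<I}t_*^{i+1}M_i.$$

The middle step rescales $t$ by $y^{1/k}$ and uses equivalence of norms on polynomials of degree below $I$ on $[\lambda^{-1/k},1]$. Its constant depends only on $I$ and $k$.

On the other hand, $\Pi_i(y)=\sum_{l\ge1}R_i(\lambda^{-l}y)$. By (14), $|\Pi_i|\lesssim M_i$ on $[0,\kappa]$. The left side of (15) is therefore at most a constant times

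$$\sum_{i<I}t_0^{i+1}M_i\le\delta\sum_{i<I}t_*^{i+1}M_i.$$

Thus (15) holds for a small $\delta$ depending only on $I$ and $k$.

**(b)** Take $\delta=1/\{64(1+k)\}$. For every $R$ as in (14),

$$\Big|\int_0^{t_0}tR(t^k)\,dt\Big|\le32kt_0^2\int_{t_*}^1|R(t^k)|\frac{dt}t.$$

By the Hahn–Banach theorem, there is a measurable $\psi$ with $|\psi|\le32kt_0^2$ such that, for all these $R$,

$$\int_0^{t_0}tR(t^k)\,dt=\int_{t_*}^1\psi(t)R(t^k)\frac{dt}t.$$

On $[0,1]$, define

$$\nu(t)=1(t\le t_0)-\psi(t)t^{-2}1(t\ge t_*),\qquad v(t)=\int_t^1\nu(z)\,dz.$$

Then $|\nu|\le1$ and $v(0)\ge t_0-32kt_0^2/t_*\ge t_0/2$. For $1\le j\le L$, integration by parts gives

$$\int_0^1v(t)t^{kj}\,dt=\frac1{kj+1}\int_0^1\nu(t)t^{kj+1}\,dt=0.$$

On $[-1,0]$, set $v(t)=(1+t)\{v(0)+c't\}$ with $c'=3v(0)+6\int_0^1v$. Then $\int_{-1}^1v=0$ and $|v'|\le10$. Multiplying $v$ by $\varepsilon_0/10$ completes the construction.

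**(c)** Modify $\frac32t^k$ near $t=3/4$, using a smooth cutoff, so that it equals its tangent function of the form $c_1+c_2e^t$ on a short interval $J\subset(1/2,1)$. The modification can be made arbitrarily small in $C^1$. We may therefore assume that the resulting function $y_0$ has positive derivative on $(0,1]$ and satisfies $\frac54t^k\le y_0\le\frac74t^k$. It equals $\frac32t^k$ on $[0,1/2]$ and at $1$.

The functions $t^iy_0^{j-1}$, for $0\le i<I$ and $1\le j\le I$, are linearly independent on $J$, because the functions $t^ie^{lt}$ are. Choose $I^2$ smooth functions supported in $J$ that form a dual system to them. On the span of this system, the map

$$\psi\mapsto\Big(\int_Jt^i(y_0+\psi)^j\,dt\Big)_{i,j}$$

has an invertible derivative at zero.

Let $\tilde y_\eta$ equal $\frac32\{(t-\eta)_+/(1-2\eta)\}^k$ on $[0,1/2]$ and $y_0$ on $[1/2,1]$. As $\eta\downarrow0$, its moments converge to those of $y_0$. By the inverse function theorem, there are $\psi_\eta\to0$ in $C^1$ such that $y_1=\tilde y_\eta+\psi_\eta$ has exactly the required moments. For small $\eta>0$, this function is continuous and nondecreasing and satisfies the required bounds. □

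### A.5 Proof of Theorem 3

The upper bounds in (i) follow by substituting the stated allocations in Theorem 1.

For the lower bounds, we use shifts, the deformation with $v(t)=\varepsilon_0(1-|t|)_+$, and the pairs of Lemma 4(c). All three give continuous nondecreasing curves whose thresholds differ by a constant multiple of $H$. The bounds (8)–(10) did not use (3). For the pairs of Lemma 4(c), (9) becomes

$$\chi^2\lesssim H^2\omega(\omega^I+H^{2I})\qquad\text{when }\omega\le1. \tag{16}$$

**(i)** Let $mn\le N$. In Model B, take $H=N^{-1/(2k+2)}$. If $\omega>1$, then $n\lesssim NH^{2k}=H^{-2}$, and (8) applies. If $\omega\le1$, then (16) with $I=1$ gives $n\chi^2\lesssim NH^{2k+2}=1$.

In Model C, take $H=(c\log N/N)^{1/(2k+3)}$. Choose $c>0$ so small that $4a^2c\log N\le\frac12\log(1/H)$ for large $N$. There are three cases.

- If $n\le H^{-3}$, the first bound in (10) gives $n\mathrm{KL}\lesssim1$.
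- If $H^{-3}<n\le H^{-7/2}$, then $\omega\le4a^2NH^{2k+3}\le\frac12\log(1/H)$. The second bound in (10) gives $n\mathrm{KL}\lesssim H^{-7/2}H^4H^{-1/2}=1$.
- If $n>H^{-7/2}$, then $\omega\le4a^2cH^{1/2}\log N\le H^{1/3}$ for large $N$. By (16), $n\chi^2\lesssim NH^{I/3}$, which is bounded for a large constant $I$.

**(ii)** The terms $n^{-1/2}$ and $n^{-1/3}$ follow from (8) and (10). For the remaining term, take $H=m^{-1/(2k)}n^{-\varepsilon}$. Then $H\le n^{-\varepsilon}$ and $\omega=4a^2n^{-2k\varepsilon}$. By (16), $n\chi^2$ is bounded once $I$ is large in terms of $k$ and $\varepsilon$. □

### A.6 Proof of Proposition 2

The constants in (5), Lemma 3 and Sections A.1–A.2 can be taken uniform over $k\in[k_1,k_2]$.

For the chosen $D$ and large $n$, we have $D^4\le q$ and $h_D\ge n^{-1/4}$. Lemma 3 gives $A_D\asymp D^{-2/k}$ and $\operatorname{Var}\hat A_D\lesssim1/n$. Hence $\hat A_D\asymp D^{-2/k}$ with probability $1-O(n^{-1/2})$.

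On this event, $|1/\hat k-1/k|\lesssim1/\log n$. By (3), $m^{1/\hat k}\asymp m^{1/k}$, and consequently $r(\hat k)\asymp r(k)$. This proves the statement on length. Coverage follows from Theorem 1 and Markov's inequality, for $C$ large enough. □
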